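# Multiplier rules for convex problems on finite intersections of arbitrary closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a KKT-type condition for minimizing a tangentially convex function over a convex intersection of finitely many closed subsets of $\mathbb R^n$. The condition is necessary, and it is sufficient when the objective function is pseudoconvex. In contrast with the theorem of Allevi, Martínez-Legaz and Riccardi, which it contains, it requires neither local convexity of the sets nor an interior feasible point. The multipliers are generated by limits, along the feasible set, of Dubovitskii–Milyutin normals computed relative to its affine hull. If the feasible set is solid and the sets are semialgebraic, local normals can be used instead. For solid convex feasible sets, we also show that the necessary conditions based on the limiting or the Clarke normal cone hold for all families of $m$ closed sets if and only if $m=1$, $n=1$ or $m=n=2$.

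## 1 Introduction

The KKT conditions can characterize the solutions of a convex problem even when the data describing its feasible set are not convex. Lasserre [11] proved this for differentiable inequality constraints satisfying the Slater condition and a nondegeneracy condition. Dutta and Lalitha [8] obtained a version for Clarke regular constraints, and Martínez-Legaz [13] unified both results by means of tangential subdifferentials. Other classes of constraint functions and other qualification conditions were studied in [5, 9, 10].

Allevi, Martínez-Legaz and Riccardi [1] considered set constraints. Given $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and closed sets $C_i\subseteq\mathbb R^n$ ($i\in I:=\{1,\dots,m\}$), their problem is

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in S:=\bigcap_{i\in I}C_i .$$

They assume that $S$ is convex and solid, and that each $C_i$ is locally convex at every point of $\operatorname{bd}S\cap\operatorname{bd}C_i$. They prove [1, Theorem 23] that, if $f$ is tangentially convex at $\bar x\in\operatorname{bd}S$, then

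$$0\in\partial_Tf(\bar x)+\sum_{i\in I(\bar x)}N^l_{C_i}(\bar x)\tag{1}$$

is necessary for optimality, and sufficient if $f$ is pseudoconvex at $\bar x$. Here $I(x):=\{i\in I:x\in\operatorname{bd}C_i\}$, and $N^l$ is the local normal cone of Linh and Penot [12].

General intersection theorems allow nonconvex sets under other restrictions. The Dubovitskii–Milyutin theorem [7] needs convex approximating cones. The rules for limiting normals need a condition linking the sets, such as the normal qualification condition [16, Theorem 6.42], metric subregularity [2] or asymptotic regularity [14].

In this paper we keep only the closedness of the sets and the convexity of $S$. We will replace $N^l_{C_i}(\bar x)$ by a cone for which (1) remains necessary, and sufficient under pseudoconvexity (Theorem 18). Under the assumptions of [1] the two cones coincide. The new cone depends on $S$ as well as on $C_i$, and we will show that this cannot be avoided.

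It is then natural to ask whether the limiting and Clarke normal cones, which depend only on $C_i$, still give necessary conditions. For solid $S$ and arbitrary closed sets, Theorem 21 determines exactly the pairs $(m,n)$ for which they do. It also shows that, for solid $S$ and any $(m,n)$, Clarke normals suffice for semialgebraic sets and limiting normals suffice when all the sets but one are epi-Lipschitzian.

The main tool is a Baire category argument. It shows that, at a generic boundary point of a solid $S$, every active set has the same interior directions as $S$. The nondegeneracy that [1] derives from local convexity therefore holds automatically on a dense set, and a dense set is enough.

Our notation follows [15, 16]. A set is *solid* if it has nonempty interior. We write $B(x,r)$ for the closed ball, $d_C$ for the distance function to $C$, $K^\circ$ for the polar of a cone $K$, and $\operatorname{Limsup}$ for the outer limit of sets. **Throughout, the sets $C_i$ are closed and $S$ is nonempty and convex.** Note that $x\in S$ belongs to $\operatorname{bd}S$ if and only if $I(x)\neq\emptyset$.

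## 2 Preliminaries

We first recall the assumptions on the objective function and reduce the problem to the computation of the normal cone $N_S$.

**Definition 1** (see [13]). *The function $f$ is tangentially convex at $x\in\operatorname{dom}f$ if its one-sided directional derivative $f'(x,\cdot)$ exists and is finite and convex on $\mathbb R^n$. Its tangential subdifferential is then $\partial_Tf(x):=\partial f'(x,\cdot)(0)$. Such a function is pseudoconvex at $x$ if $f'(x,y-x)\ge0$ implies $f(y)\ge f(x)$.*

**Lemma 2.** *Let $f$ be tangentially convex at $\bar x\in S$. If $\bar x$ solves $(\mathcal P)$, then $0\in\partial_Tf(\bar x)+N_S(\bar x)$. The converse holds if $f$ is pseudoconvex at $\bar x$.*

**Proof.** By [15, Theorem 23.8], the inclusion says that $\bar x$ minimizes the finite convex function $x\mapsto f'(\bar x,x-\bar x)$ over $S$, that is, $f'(\bar x,x-\bar x)\ge0$ for all $x\in S$. Optimality implies this because $S$ is convex. The converse follows from the definition of pseudoconvexity. ∎

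Let $C$ be closed and $x\in C$, and let $T(C,x)$ be the contingent cone. The *local*, *Fréchet*, *limiting* and *Clarke normal cones* are

$$N^l_C(x):=\bigcup_{\epsilon>0}\{v:\langle v,z-x\rangle\le0\ \ \forall z\in C\cap B(x,\epsilon)\},\qquad \widehat N_C(x):=T(C,x)^\circ,$$

$$N^M_C(x):=\operatorname*{Limsup}_{C\ni z\to x}\widehat N_C(z),\qquad N^{Cl}_C(x):=\operatorname{cl}\operatorname{conv}N^M_C(x).$$

Each is contained in the next, and all equal $N_C(x)$ when $C$ is convex. The mapping $N^M_C$ has closed graph.

The set $C$ is *locally convex* at $x$ if $C\cap B(x,\epsilon)$ is convex for some $\epsilon>0$. It is *epi-Lipschitzian* at $x\in\operatorname{bd}C$ if, in suitable orthonormal coordinates, it coincides near $x$ with the epigraph of a Lipschitz function.

Near each boundary point, a solid closed convex set is, in suitable coordinates, the hypograph of a finite concave function. We will also use the elementary inequality

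$$\langle v,y-z\rangle\ge\rho\|v\|\qquad\text{if } y\in S,\ v\in N_S(y),\ B(z,\rho)\subseteq S.\tag{2}$$

The following form of the weak invariance theorem will be needed in the plane. The cited result assumes the inequality only for proximal normals, which are Fréchet normals.

**Theorem 3** [6, Chapter 4, Section 2]. *Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$ be bounded, with closed graph and nonempty convex values, and let $C$ be closed. Assume that $\min_{u\in\Phi(z)}\langle v,u\rangle\le0$ for all $z\in C$ and $v\in\widehat N_C(z)$. Then every point of $C$ is the initial point of a solution of $\dot z\in\Phi(z)$ on $[0,\infty)$ that remains in $C$.*

## 3 The cone of interior directions

Let $L$ be the affine hull of $S$ and $V:=L-L$. The following cone is that of Dubovitskii and Milyutin [7], taken relative to $L$. Passing to $L$ in the absence of a Slater point is a standard device in convex programming; compare [4].

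**Definition 4.** *Let $C\supseteq S$ be closed and $x\in S$. The cone of interior directions $D(C,x)$ consists of the vectors $d\in V$ for which there exists $\delta>0$ such that*

$$x+td'\in C\qquad\text{for all } t\in(0,\delta],\ d'\in B(d,\delta)\cap V.$$

*Its polar in $\mathbb R^n$ is denoted by $N^d_C(x)$.*

If $S$ is solid, these cones depend only on $C$ and $x$. The cone $D(C,x)$ is open in $V$, but need not be convex. It is contained in $T(C,x)$ and contains

$$D(S,x)=\{\lambda(z-x):\lambda>0,\ z\in\operatorname{ri}S\}=\operatorname{ri}T(S,x).$$

Taking polars, we get

$$N^l_C(x)\subseteq N^d_C(x)\subseteq N_S(x),\qquad V^\perp\subseteq N^d_C(x).\tag{3}$$

Our multipliers will belong to the following convex cones.

**Definition 5.** *For $\bar x\in S$ and $i\in I$, we set*

$$K^d_i(\bar x):=\operatorname{conv}\operatorname*{Limsup}_{S\ni x\to\bar x}N^d_{C_i}(x),\qquad K^l_i(\bar x):=\operatorname{conv}\operatorname*{Limsup}_{S\ni x\to\bar x}N^l_{C_i}(x).$$

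**Proposition 6.** *Let $\bar x\in S$ and $i\in I$. Then*

*i) $K^l_i(\bar x)\subseteq K^d_i(\bar x)\subseteq N_S(\bar x)$;*

*ii) $K^l_i(\bar x)\subseteq N^{Cl}_{C_i}(\bar x)$;*

*iii) if $S$ is solid and $C_i$ is locally convex at $\bar x$, then $K^l_i(\bar x)=K^d_i(\bar x)=N^l_{C_i}(\bar x)$.*

**Proof.** Statement i) follows from (3), since $N_S$ has closed graph and convex values. Statement ii) follows from $N^l_{C_i}\subseteq\widehat N_{C_i}$.

For iii), let $Q:=C_i\cap B(\bar x,\epsilon)$ be convex. It is solid, as it contains $S\cap B(\bar x,\epsilon)$. For $x\in S\cap\operatorname{int}B(\bar x,\epsilon)$, the sets $C_i$ and $Q$ coincide near $x$, so $N^l_{C_i}(x)=N^d_{C_i}(x)=N_Q(x)$. Since $N_Q$ has closed graph and constant sequences are allowed, both outer limits equal $N_Q(\bar x)$. ∎

## 4 Dense sets of boundary points

In this section and the next, $S$ is assumed to be solid.

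**Lemma 7.** *Let $y\in\operatorname{bd}S$, $p\in N_S(y)$ and $\langle p,d\rangle>0$. For $z\in\operatorname{int}S$, the number $s(z):=\max\{s\ge0:z+sd\in S\}$ is well defined and positive, and $e(z):=z+s(z)d\in\operatorname{bd}S$. Moreover, $s(z)\to0$ and $e(z)\to y$ as $z\to y$.*

**Proof.** If $z+sd\in S$, then $s\le\langle p,y-z\rangle/\langle p,d\rangle$. All the assertions follow from this bound and the closedness of $S$. ∎

The next lemma is a geometric variant of the description of a convex subdifferential by limits of gradients [15, Theorem 25.6].

**Lemma 8.** *Let $G$ be a dense subset of $\operatorname{bd}S$, and choose a unit vector $\nu(y)\in N_S(y)$ for each $y\in G$. For $\bar x\in\operatorname{bd}S$, let $E$ be the set of limits of sequences $\nu(y_k)$ with $G\ni y_k\to\bar x$. Then $N_S(\bar x)$ is the convex cone generated by $E$.*

**Proof.** The set $E$ is a nonempty compact subset of $N_S(\bar x)$. Take $B(x_0,r)\subseteq S$ and put $u:=x_0-\bar x$. By (2), $\langle v,u\rangle\le-r$ for $v\in E$. Hence $0\notin\operatorname{conv}E$, and the convex cone $K$ generated by $E$ is closed.

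Suppose that $p\in N_S(\bar x)\setminus K$. There is $d$ with $\langle p,d\rangle>0\ge\langle v,d\rangle$ for all $v\in E$. Adding a small positive multiple of $u$ to $d$, we make all these inequalities strict. By compactness of the unit sphere, there is an open neighborhood $W$ of $\bar x$ such that

$$\langle\nu(y),d\rangle<0\qquad\text{for all } y\in G\cap W.$$

By Lemma 7, there is $z\in\operatorname{int}S$ with $e(z)\in W$. Take $\rho>0$ with $B(z,\rho)\subseteq S$, and then $y\in G\cap W$ with $\|y-e(z)\|<\rho$. By (2),

$$s(z)\langle\nu(y),d\rangle=\langle\nu(y),e(z)-y\rangle+\langle\nu(y),y-z\rangle>-\rho+\rho=0,$$

which is a contradiction. ∎

We now show that suitable normals always exist on a dense set.

**Proposition 9.** *There is a dense $G_\delta$ subset $G$ of $\operatorname{bd}S$ such that*

$$D(C_i,y)=D(S,y)\quad\text{and}\quad N^d_{C_i}(y)=N_S(y)\qquad\text{for all } y\in G,\ i\in I(y).$$

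**Proof.** For $i\in I$, $d\in\mathbb Q^n$ and rational $\delta>0$, consider the closed sets

$$F_i:=\operatorname{bd}S\cap\operatorname{bd}C_i,\qquad M(i,d,\delta):=\{y\in\operatorname{bd}S:\ y+[0,\delta]d\subseteq C_i\}.$$

There are countably many of them, and their boundaries relative to $\operatorname{bd}S$ are closed and nowhere dense in $\operatorname{bd}S$. Let $G$ be the complement in $\operatorname{bd}S$ of the union of these boundaries. By Baire's theorem, $G$ is a dense $G_\delta$ set. A point of $G$ that belongs to one of the above sets is interior to it, relative to $\operatorname{bd}S$.

Let $y\in G$ and $i\in I(y)$, and suppose that the open set $D(C_i,y)\setminus T(S,y)$ is nonempty. It contains some $d\in\mathbb Q^n$, and $y\in M(i,d,\delta)$ for some rational $\delta>0$. Hence $y$ has an open neighborhood $W$ with

$$W\cap\operatorname{bd}S\subseteq F_i\cap M(i,d,\delta).\tag{4}$$

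Since $d\notin T(S,y)$, there is $p\in N_S(y)$ with $\langle p,d\rangle>0$. Lemma 7 gives a nonempty open set $U\subseteq\operatorname{int}S$ such that $e(z)\in W$ and $s(z)<\delta$ for all $z\in U$.

Let $z\in U$ and $t\in[0,\delta]$. If $t\le s(z)$, then $z+td\in S$. If $t>s(z)$, then $z+td=e(z)+(t-s(z))d\in C_i$ by (4). Thus the open set $U+[0,\delta]d$ is contained in $C_i$. It contains $e(z)$, so $e(z)\in\operatorname{int}C_i$. But (4) gives $e(z)\in F_i$, a contradiction.

Therefore $D(C_i,y)\subseteq\operatorname{int}T(S,y)=D(S,y)$. The opposite inclusion always holds, and the second equality follows by polarity. ∎

Under a mild condition on the boundaries, much more is true on a dense set.

**Definition 10.** *A boundary point $x$ of a closed set $C\subseteq\mathbb R^n$ is ordinary if it has an open neighborhood $W$ such that $W\cap\operatorname{bd}C$ is homeomorphic to an open subset of $\mathbb R^{n-1}$. The set $C$ has negligible singularities if its non-ordinary boundary points form a set of $(n-1)$-dimensional Hausdorff measure zero.*

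Sets that are locally epigraphs of continuous functions have this property. So do all closed semialgebraic sets. Indeed, in a stratification of the boundary [3, Chapter 9], the points of the strata of dimension $n-1$ are ordinary, and the other strata have lower dimension.

**Proposition 11.** *Assume that all the sets $C_i$, except at most one, have negligible singularities. Then the points $y\in\operatorname{bd}S$ near which some $C_i$ coincides with $S$ are dense in $\operatorname{bd}S$.*

**Proof.** Let $C_1$ be the possible exception, and let $W_0$ be a nonempty relatively open subset of $\operatorname{bd}S$. If some $y\in W_0$ lies in no $\operatorname{bd}C_i$ with $i\ge2$, then $C_1$ coincides with $S$ near $y$.

Otherwise, finitely many closed sets $\operatorname{bd}C_i$, $i\ge2$, cover $W_0$. One of them therefore contains a nonempty relatively open set $W_1\subseteq W_0$. As $W_1$ has positive $(n-1)$-dimensional measure, it contains an ordinary boundary point $y$ of this $C_i$.

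Near $y$, the inclusion $W_1\subseteq\operatorname{bd}C_i$ is a continuous injection between $(n-1)$-dimensional topological manifolds. By invariance of domain it is open. Hence $y$ has an open neighborhood $U$ with $U\cap\operatorname{bd}C_i\subseteq W_1\subseteq S$. Since $S$ is locally the hypograph of a continuous function, we may shrink $U$ so that $U\setminus S$ is connected.

The set $U\setminus S$ misses $\operatorname{bd}C_i$, so it is either contained in $C_i$ or disjoint from it. In the first case $U\subseteq C_i$, contradicting $y\in\operatorname{bd}C_i$. Thus $U\cap C_i=U\cap S$. ∎

## 5 The limiting normal cone

This section studies, for $\bar x\in\operatorname{bd}S$, the inclusion

$$N_S(\bar x)\subseteq\sum_{i\in I(\bar x)}N^M_{C_i}(\bar x).\tag{5}$$

Our first result uses the classical inverse barrier function.

**Proposition 12.** *If all the sets $C_i$, $i\in I(\bar x)$, except at most one, are epi-Lipschitzian at $\bar x$, then (5) holds.*

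**Proof.** We may assume that $\bar x=0$, that $1\in I(0)$, and that $C_i$ is epi-Lipschitzian at $0$ for $i\in J:=I(0)\setminus\{1\}$. For $i\in J$ there are a unit vector $u_i$ and a Lipschitz function $\varphi_i$ on $u_i^\perp$ such that $C_i$ coincides near $0$ with $\{g_i\le0\}$, where

$$g_i(x):=\varphi_i(x-\langle x,u_i\rangle u_i)-\langle x,u_i\rangle .$$

The limiting subdifferential of $g_i$ satisfies $\partial g_i(0)\subseteq N^M_{C_i}(0)$, by [16, Theorem 8.9]. Let $B$ be a closed ball about $0$ on which these representations hold and which lies in every $C_i$ with $i\notin I(0)$.

Take $B(x_0,r)\subseteq S\cap B$. For $t\in(0,1]$ we have $B(tx_0,tr)\subseteq S\cap B$. Therefore $g_i(tx_0)+tr=g_i(tx_0-tru_i)\le0$ for $i\in J$.

Given $p\in N_S(0)$, consider

$$\Psi_t(x):=-\langle p,x\rangle+\|x\|^2+\sum_{i\in J}\frac{t^2}{|g_i(x)|}$$

on the set $\Omega:=\{x\in C_1\cap B:\ g_i(x)<0\ \ \forall i\in J\}$. Since $\Omega\subseteq S$, each term is nonnegative on $\Omega$. Moreover, $tx_0\in\Omega$ and $\Psi_t(tx_0)\le ct$, with $c>0$ independent of $t$.

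The sublevel sets of $\Psi_t$ in $\Omega$ are compact, so there is a minimizer $x_t$. The bound $\Psi_t(x_t)\le ct$ gives

$$\|x_t\|^2\le ct,\qquad \lambda_{i,t}:=\frac{t^2}{g_i(x_t)^2}\le c^2\quad(i\in J).$$

For small $t$ we have $x_t\in\operatorname{int}B$. Fermat's rule and the sum and chain rules for Lipschitz functions [16, Theorems 8.15 and 10.49, Corollary 10.9] yield

$$p-2x_t\in N^M_{C_1}(x_t)+\sum_{i\in J}\lambda_{i,t}\,\partial g_i(x_t).$$

The terms of the last sum are bounded, hence so is the normal to $C_1$. Passing to the limit along a sequence $t\to0$ gives (5). ∎

We turn to arbitrary closed sets in low dimensions.

**Lemma 13.** *Let $i\in I(\bar x)$ and $d\in D(S,\bar x)$. There is a unit vector $w\in N^M_{C_i}(\bar x)$ with $\langle w,d\rangle\le0$.*

**Proof.** For small $\epsilon>0$ we have $\bar x+\epsilon d\in\operatorname{int}S$. Choose $z\in B(\bar x,\epsilon)\setminus C_i$ with $z+\epsilon d\in S$, and take $0<\rho<d_{C_i}(z)$. Let $s\in(0,\epsilon)$ be the first time at which $d_{C_i}(z+sd)=\rho$. Let $y$ be a nearest point of $C_i$ to $c:=z+sd$.

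Then $w_\epsilon:=(c-y)/\rho$ is a unit vector in $\widehat N_{C_i}(y)$. For small $\tau>0$ we have $\|c-\tau d-y\|>\rho$, which gives $\langle w_\epsilon,d\rangle\le0$. As $\epsilon\to0$ we have $y\to\bar x$, so any cluster point of $w_\epsilon$ has the required properties. ∎

**Lemma 14.** *Let $n=2$. Assume that, for each $y$ in a dense subset of $\operatorname{bd}S$, some cone $N^M_{C_i}(y)$ contains a nonzero element of $N_S(y)$. Then (5) holds at every $\bar x\in\operatorname{bd}S$.*

**Proof.** By Lemma 8 and the closedness of the graphs of the $N^M_{C_i}$, the pointed cone $N_S(\bar x)$ is generated by vectors in $\bigcup_{i\in I(\bar x)}N^M_{C_i}(\bar x)$. Each of its extreme rays, of which there are at most two, therefore lies in one of these cones. The conclusion is immediate unless there are two extreme rays and both lie in the same cone $N^M_{C_i}(\bar x)$. In that case, $\operatorname{bd}N_S(\bar x)\subseteq N^M_{C_i}(\bar x)$.

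If $I(\bar x)=\{i\}$, then $C_i$ coincides with $S$ near $\bar x$, and (5) holds. Otherwise, take $j\in I(\bar x)\setminus\{i\}$ and $d\in D(S,\bar x)$. Lemma 13 gives a unit vector $w\in N^M_{C_j}(\bar x)$ with $\langle w,d\rangle\le0$.

By (2), nonzero elements of $N_S(\bar x)$ have negative inner product with $d$, so $-w\notin N_S(\bar x)$. For $p\in N_S(\bar x)$ there is therefore a largest $s\ge0$ with $p-sw\in N_S(\bar x)$. This point is on the boundary of $N_S(\bar x)$, and hence

$$p=(p-sw)+sw\in N^M_{C_i}(\bar x)+N^M_{C_j}(\bar x).\qquad∎$$

**Proposition 15.** *If $m=n=2$, then (5) holds at every $\bar x\in\operatorname{bd}S$.*

**Proof.** The points $y\in\operatorname{bd}S$ at which $N_S(y)$ is a ray $\mathbb R_+\nu$ are dense in $\operatorname{bd}S$. By Lemma 14, it suffices to prove that $\nu\in N^M_{C_1}(y)\cup N^M_{C_2}(y)$ at every such point.

Choose coordinates $(x,t)$ with $y=0$ and $\nu=(0,1)$. Then $S\subseteq\{t\le0\}$, and near $0$ the set $S$ is the hypograph of a concave function $\varphi$ with $\varphi(0)=\varphi'(0)=0$.

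Suppose that $\nu$ belongs to neither cone. Then there are $M,\rho>0$ such that

$$\tau\le M|q|\qquad\text{for all } (q,\tau)\in\widehat N_{C_i}(z),\ z\in C_i\cap B(0,\rho),\ i=1,2.$$

Define $\Phi(z):=[-M,M]\times\{1\}$ for $\|z\|<\rho$. For $\|z\|\ge\rho$, let $\Phi(z)$ be the convex hull of this segment and the origin. Theorem 3 applies to $\Phi$ and each $C_i$. For small $\delta>0$, trajectories starting in $B(0,\delta)$ remain in $\operatorname{int}B(0,\rho)$ up to time $2\delta$. Consequently, every $(a,b)\in C_i\cap B(0,\delta)$ is the initial point of a curve

$$\{(\gamma(t),t):b\le t\le\delta\}\subseteq C_i,$$

where $\gamma$ is $M$-Lipschitz.

Take $a_1<a_2<\cdots$ converging to $0$. Choose them so close to $0$ that $z_k:=(a_k,\varphi(a_k))\in B(0,\delta)$ and all supergradients of $\varphi$ on $[a_1,0]$ have absolute value less than $1/M$. Let $\gamma_k$ define such a curve starting at $z_k$, lying in $C_1$ for odd $k$ and in $C_2$ for even $k$.

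If $\sigma$ is a supergradient of $\varphi$ at $a_k$, then $(-\sigma,1)\in N_S(z_k)$. For $t>\varphi(a_k)$,

$$\langle(-\sigma,1),(\gamma_k(t),t)-z_k\rangle\ge(1-M|\sigma|)(t-\varphi(a_k))>0 .$$

Thus the $k$-th curve meets $S$ only at $z_k$. A common point of two consecutive curves would lie in $C_1\cap C_2=S$, so consecutive curves are disjoint.

At $t_0:=\max\{\varphi(a_k),\varphi(a_{k+1})\}$ we have

$$\gamma_{k+1}(t_0)-\gamma_k(t_0)\ge a_{k+1}-a_k-M|\varphi(a_{k+1})-\varphi(a_k)|>0 .$$

By continuity, $\gamma_k(\delta)<\gamma_{k+1}(\delta)$. The bounded increasing sequence $\gamma_k(\delta)$ has a limit $\xi$. Its odd and even subsequences show that $(\xi,\delta)\in C_1\cap C_2$, contradicting $S\subseteq\{t\le0\}$. ∎

The next example shows that Proposition 15 extends neither to three sets nor to dimension three, even with Clarke normals.

**Example 16.** For $j\in\mathbb Z$, put

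$$t_j:=2^{-j},\qquad G_j:=4^{-j}(2\mathbb Z+1),\qquad \rho_j(t):=4^{-j}\max\{0,\,2-2^{j+1}t\}.$$

The sets $G_j$ are pairwise disjoint, and $d_{G_j}\le4^{-j}$ on $\mathbb R$. For $r\in\{0,1,2,3\}$, define $E_r\subseteq\mathbb R^2$ by its sections $E_r(t):=\{x:(x,t)\in E_r\}$. Set $E_r(t):=\mathbb R$ for $t\le0$, and

$$E_r(t):=\{x:d_{G_j}(x)\le\rho_j(t)\}\qquad\text{for } t\in[t_{j+1},t_{j-3}),\ j\equiv r\pmod4 .$$

On each of these intervals, the section equals $\mathbb R$ at the lower endpoint, shrinks to $G_j$ at $t_j$, and then stays constant. At the upper endpoint it is again $\mathbb R$. Hence $E_r$ is closed.

For $t\in[t_{k+1},t_k)$, three of the four sections are $G_{k+1}$, $G_{k+2}$ and $G_{k+3}$, which are pairwise disjoint. It follows that both of the following families have the intersection $S=\{t\le0\}$:

(a) $C_1:=E_0$, $C_2:=E_1$, $C_3:=E_2$ in $\mathbb R^2$;

(b) $C_1:=\{(x,y,t):x\in E_0(t),\ y\in E_1(t)\}$ and $C_2:=\{(x,y,t):x\in E_2(t),\ y\in E_3(t)\}$ in $\mathbb R^3$.

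For each $(x,t)\in E_r$ we can choose $x(s)\in E_r(t+s)$ for small $s\ge0$, with $x(0)=x$ and right derivative $|x'(0)|\le4|t|$. There are three cases, with $j\equiv r\pmod 4$.

- If $t<0$ or $t\in[t_j,t_{j-3})$, take $x(s):=x$.
- If $t\in[t_{j+1},t_j)$, write $x=g+\theta\rho_j(t)$ with $g\in G_j$ and $|\theta|\le1$, and take $x(s):=g+\theta\rho_j(t+s)$. Then $|x'(0)|\le2^{1-j}\le4t$.
- If $t=0$, take a point of $E_r(s)$ nearest to $x$. For $s\in[t_{j+1},t_{j-3})$ we have $|x(s)-x|\le4^{-j}\le4s^2$, so $x'(0)=0$.

Thus, in both families, $C_i$ has at each point of height $t$ a tangent vector $(\sigma,1)$ with $\|\sigma\|\le8|t|$. Every Fréchet normal $(q,\tau)$ at that point satisfies $\tau\le8|t|\,\|q\|$. Therefore

$$N^{Cl}_{C_i}(0)\subseteq\{(q,\tau):\tau\le0\}\qquad\text{for every } i.$$

The vector $(0,1)\in N_S(0)$ does not belong to the sum of these cones.

Inclusion (5) can also fail for semialgebraic sets. Our construction adapts the classical idea behind continuous multivalued self-maps of a disc without fixed points; see [17].

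**Example 17.** For $x,y\in\mathbb R^2$ and $s\ge0$, let $P(x,s)$ be the projection of $x$ onto $B(0,s)$, and let

$$F(y,s):=\Big\{x\in\mathbb R^2:\ \|x\|=s,\ \ \big\|\,\|y\|x-sy\,\big\|\ge\|y\|\min\{s,\,2\|y\|-s\}\Big\}.$$

For $s>0$, no pair satisfies both $x\in F(y,s)$ and $y=P(x,s)$. Indeed, these relations give $y=x$, and the inequality then reads $0\ge s^2$.

We check that $F$ is Lipschitz for the Hausdorff distance. For $\|z\|\le1/2$, the set $F(z,1)$ is the unit circle. For $\|z\|>1/2$, it is the circle minus an open arc centered at $z/\|z\|$, of half-angle

$$2\arcsin\big(\tfrac12\min\{1,\,2\|z\|-1\}\big).$$

This angle is a Lipschitz function of $\|z\|$, vanishes at $\|z\|=1/2$, and is constant for $\|z\|\ge1$. Hence the local Lipschitz modulus of $F(\cdot,1)$ at $z$ is at most $\kappa/\max\{1,\|z\|\}$, for some constant $\kappa$.

It follows that $F(y,s)=sF(y/s,1)$ has a bounded local Lipschitz modulus on the convex set $\{s>0\}$. It also tends to $F(y,0)=\{0\}$ uniformly as $s\to0$. Thus $F$ is Lipschitz, and so is $P$. Let $\Lambda$ be a common Lipschitz constant.

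With $s(t):=(\max\{t,0\})^2$, define the following closed semialgebraic subsets of $\mathbb R^5$:

$$A_1:=\{(x,y,t):x\in F(y,s(t))\},\qquad C_1:=A_1\cup\{t\le-\|x\|\},$$

$$A_2:=\{(x,y,t):y=P(x,s(t))\},\qquad C_2:=A_2\cup\{t\le-\|y\|\}.$$

The sets $A_1$ and $A_2$ have no common point with $t>0$. For $t\le0$ they reduce to $\{x=0\}$ and $\{y=0\}$. Hence $S=\{t\le-\max\{\|x\|,\|y\|\}\}$, which is convex and solid.

At a point of $A_1$ of height $t$, every $(\eta,\theta)\in\mathbb R^2\times\mathbb R$ can be completed to a tangent vector $(\xi,\eta,\theta)$ to $A_1$ with $\|\xi\|\le\Lambda(\|\eta\|+2|t||\theta|)$. Therefore the Fréchet normals $(a,b,\tau)$ to $C_1$ at this point satisfy $\|b\|\le\Lambda\|a\|$ and $|\tau|\le2\Lambda|t|\|a\|$. At the other points of $C_1$ we have $x\ne0$, and the normals have the form $(a,0,\|a\|)$. The same argument applies to $C_2$, and so

$$N^M_{C_1}(0)\subseteq\{(a,0,\|a\|):a\in\mathbb R^2\}\cup\{(a,b,0):\|b\|\le\Lambda\|a\|\},$$

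$$N^M_{C_2}(0)\subseteq\{(0,b,\|b\|):b\in\mathbb R^2\}\cup\{(a,b,0):\|a\|\le\Lambda\|b\|\}.$$

Suppose that $(0,0,1)\in N_S(0)$ is a sum of elements of these two cones. One summand has positive last coordinate. By the symmetry of the two estimates, we may assume that it is $(a,0,\|a\|)$ with $a\neq0$. The other summand then has the form $(-a,0,\tau)$, which the second estimate excludes. Thus (5) fails.

## 6 Main results

In the first theorem, $S$ is no longer assumed to be solid.

**Theorem 18.** *Let the sets $C_i$ be closed, let $S$ be convex, and let $f$ be tangentially convex at $\bar x\in\operatorname{bd}S$.*

*i) If $\bar x$ is a global minimizer of $(\mathcal P)$, then*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I(\bar x)}K^d_i(\bar x).\tag{6}$$

*ii) If, in addition, $S$ is solid and all the sets $C_i$, except at most one, have negligible singularities, then*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I(\bar x)}K^l_i(\bar x).\tag{7}$$

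*Conversely, if $f$ is pseudoconvex at $\bar x$, each of (6) and (7) implies that $\bar x$ is a global minimizer.*

**Proof.** By Proposition 6 i), both sums of cones are contained in $N_S(\bar x)$. Sufficiency therefore follows from Lemma 2. By the same lemma, it remains to prove that $N_S(\bar x)$ is contained in the relevant sum.

i) Assume first that $S$ is solid, and let $G$ be as in Proposition 9. For each $y\in G$, choose $i(y)\in I(y)$ and a unit vector

$$\nu(y)\in N_S(y)=N^d_{C_{i(y)}}(y).$$

Let $v$ belong to the set $E$ of Lemma 8. After passing to a subsequence, $v=\lim\nu(y_k)$ with $y_k\to\bar x$ and $i(y_k)$ equal to a fixed index $i$. Then $v\in K^d_i(\bar x)$. Also $i\in I(\bar x)$, because $\operatorname{bd}C_i$ is closed. Since the $K^d_i(\bar x)$ are convex cones, Lemma 8 gives

$$N_S(\bar x)\subseteq\sum_{i\in I(\bar x)}K^d_i(\bar x).$$

For general $S$, write $p\in N_S(\bar x)$ as $p'+p''$ with $p'\in V$ and $p''\in V^\perp$. By (3), $p''\in K^d_i(\bar x)$ for any $i$ in the nonempty set $I(\bar x)$. If $\bar x\in\operatorname{ri}S$, then $p'=0$ and we are done.

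Otherwise, apply the solid case in the Euclidean space $L$ to the sets $C_i\cap L$ and the normal vector $p'$. These sets have the same cones of interior directions as the $C_i$, and the polars taken in $V$ are contained in those taken in $\mathbb R^n$. Every index that is active at $\bar x$ relative to $L$ belongs to $I(\bar x)$. Hence $p'$, and therefore $p$, belongs to the required sum.

ii) Repeat the argument for solid $S$ with the dense set of Proposition 11. If $C_i$ coincides with $S$ near $y\in\operatorname{bd}S$, then $i\in I(y)$ and $N^l_{C_i}(y)=N_S(y)$. ∎

**Remark 19.** Under the assumptions of [1, Theorem 23], Proposition 6 iii) turns (6) into (1). That theorem is thus a special case of Theorem 18.

The single exception allowed in ii) cannot be increased to two. In Example 16 (b), Proposition 6 gives $K^l_i(0)\subseteq N_S(0)\cap N^{Cl}_{C_i}(0)=\{0\}$ for $i=1,2$.

**Example 20.** In $\mathbb R^2$, let

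$$C_1:=\{x_1\le0\}\cup A_1,\qquad A_1:=\{x_1/2\le x_2\le x_1\},$$

$$C_2:=\{x_2\le0\}\cup A_2,\qquad A_2:=\{x_1+x_1^2\le x_2\le2x_1\}.$$

Then $S=\{x_1\le0,\ x_2\le0\}$, and the origin minimizes $f(x):=-x_1-x_2$ over $S$.

The cones $D(C_i,0)$ are not convex, and $N^l_{C_i}(0)=N^d_{C_i}(0)=\{0\}$. Hence (1) fails. For small $s>0$, the point $(s,s)\in C_1$ is within $s^2$ of $C_2$ but at distance $\sqrt2\,s$ from $S$. Thus metric subregularity fails too.

On the other hand, the normals along the two edges of $S$ give

$$K^l_1(0)=K^d_1(0)=\mathbb R_+(1,0),\qquad K^l_2(0)=K^d_2(0)=\mathbb R_+(0,1).$$

Conditions (6) and (7) hold with the multipliers $(1,0)$ and $(0,1)$.

This example also shows why the cones must depend on $S$. Suppose that cones $K(C,x)\ni0$, depending only on $C$ and $x$, satisfied $N_S(x)=\sum_iK(C_i,x)$ for all closed families with solid convex intersection. Applying this to a pair $C\supseteq Q$, with $Q$ closed, convex and solid, gives $K(C,x)\subseteq N_Q(x)$ for $x\in Q$. Take for $Q$ each of the two convex pieces of $C_i$. We obtain $K(C_i,0)=\{0\}$ for $i=1,2$, although $N_S(0)=\mathbb R^2_+$.

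Cones depending only on the individual sets can still give necessary conditions. Our second theorem describes when the two classical ones do.

**Theorem 21.** *Let the sets $C_i\subseteq\mathbb R^n$, $i=1,\dots,m$, be closed, and let $S$ be convex and solid. Let $\bar x\in\operatorname{bd}S$ be a global minimizer of $(\mathcal P)$ at which $f$ is tangentially convex. Consider the condition*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I(\bar x)}N^M_{C_i}(\bar x)\tag{8}$$

*and its consequence*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I(\bar x)}N^{Cl}_{C_i}(\bar x).\tag{9}$$

*i) If $m=1$, $n=1$ or $m=n=2$, then (8) holds. For every other pair $(m,n)$, there is such a problem, with $f$ linear, for which (9) fails.*

*ii) If all the sets $C_i$, $i\in I(\bar x)$, except at most one, are epi-Lipschitzian at $\bar x$, then (8) holds.*

*iii) If all the sets $C_i$, except at most one, have negligible singularities, then (9) holds, and so does (8) when $n=2$. For $m\ge2$ and $n\ge5$, condition (8) can fail with $f$ linear and all the sets semialgebraic.*

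**Proof.** By Lemma 2, inclusion (5) implies (8).

i) For $m=1$, inclusion (5) is trivial. For $n=1$, write $N_S(\bar x)=\mathbb R_+\nu$ with $|\nu|=1$. Lemma 13 with $d=-\nu$ gives $\nu\in N^M_{C_i}(\bar x)$ for $i\in I(\bar x)$. The case $m=n=2$ is Proposition 15.

For $(m,n)=(3,2)$ and $(m,n)=(2,3)$, take $f:=-t$ in Example 16. All the remaining pairs are obtained by taking products with a Euclidean space and adding copies of the whole space to the family.

ii) This follows from Proposition 12.

iii) Condition (9) follows from Theorem 18 ii) and Proposition 6 ii). For $n=2$, Proposition 11 supplies the hypothesis of Lemma 14. For the last assertion, take $f:=-t$ in Example 17 and enlarge $m$ and $n$ as in i). ∎

Conditions (8) and (9) are not sufficient in general. In Example 20 we have $(-1,1)\in N^M_{C_1}(0)$, so both hold at the origin for $f(x):=x_1-x_2$, which is unbounded below on $S$. We do not know whether (8) always holds for semialgebraic sets when $n=3$ or $n=4$.

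Our last result records the underlying normal cone formula, together with an exact criterion for its version with local normals.

**Corollary 22.** *Let the sets $C_i$ be closed and let $S$ be convex. Then*

$$N_S(\bar x)=\sum_{i\in I(\bar x)}K^d_i(\bar x)\qquad\text{for every } \bar x\in\operatorname{bd}S.$$

*If $S$ is solid, the same formula with $K^l_i$ in place of $K^d_i$ holds at every boundary point if and only if the set*

$$Z:=\{y\in\operatorname{bd}S:\ N^l_{C_i}(y)\ne\{0\}\text{ for some } i\in I\}$$

*is dense in $\operatorname{bd}S$.*

**Proof.** The formula was established in the proof of Theorem 18. If $Z$ is dense, that proof applies with $G:=Z$ and nonzero local normals, which belong to $N_S$ by (3). If $\bar x\in\operatorname{bd}S\setminus\operatorname{cl}Z$, then all the cones $K^l_i(\bar x)$ equal $\{0\}$, whereas $N_S(\bar x)\neq\{0\}$. ∎
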